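# A Short Proof of Hough's Error Bound for the Complete Orthogonal Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior point search directions can be computed from an orthogonal factor produced by two successive QR factorizations of $AD^{1/2}$, the first with column pivoting. Here $A$ has full row rank and $D$ is a positive diagonal matrix. Hough showed that the error made in this factor by the second factorization has a first-order bound independent of $D$. We give a short proof of this theorem whose only outside ingredient is the textbook backward error analysis of Householder QR. The resulting bound is explicit and has no second-order remainder. The same two lemmas also handle rounding errors in the first factorization, provided that it includes a test for linear dependence with a suitable tolerance and that the exact factor is taken in the computed pivot order.

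## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider the linear program and its dual

$$\min\{\mathbf c^T\mathbf x : A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\},\qquad \max\{\mathbf b^T\mathbf y : A^T\mathbf y+\mathbf s=\mathbf c,\ \mathbf s\ge \mathbf 0\}.$$

At a strictly feasible point, a primal-dual path-following method takes its step from the Newton equations

$$A\Delta\mathbf x=\mathbf 0,\qquad A^T\Delta\mathbf y+\Delta\mathbf s=\mathbf 0,\qquad X\Delta\mathbf s+S\Delta\mathbf x=\bar\mu\mathbf e-XS\mathbf e. \tag{1}$$

Here $X=\operatorname{diag}(\mathbf x)$, $S=\operatorname{diag}(\mathbf s)$, $\mathbf e=(1,\dots,1)^T$, and $\bar\mu$ is the target value of the path parameter. Eliminating $\Delta\mathbf x$ and $\Delta\mathbf s$ leaves a least-squares problem with weight matrix $D=S^{-1}X$. The condition number of $D$ can grow without limit during the iteration, so a useful error bound should not involve it.

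Hough and Vavasis [7] obtained such a bound for $\Delta\mathbf y$ with their complete orthogonal decomposition (COD) algorithm. Hough [6] then computed $\Delta\mathbf x$ and $\Delta\mathbf s$ from an orthogonal factor $Z$ of that algorithm. The analysis rests on Theorem 2 of [6], according to which the computed factor satisfies

$$\|Z-\hat Z\|\le\epsilon\cdot k\cdot f(A)+O(\epsilon^2), \tag{2}$$

with $\epsilon$ the unit roundoff and with $k$ and $f(A)$ independent of $D$. The proof in [6] rescales the factorization, expands a Cholesky factor to first order, and imports two conditioning estimates from [7].

We prove (2) from two observations instead. First, if $T$ is upper triangular with positive diagonal, then $T-I$ is entrywise no larger in magnitude than $T-T^{-T}$. Second, after a pivoted QR factorization, each row of the inverse triangular factor carries the reciprocal of one weight, and that same weight bounds all the errors the row multiplies.

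The algorithm and the rounding model are set out in §2. The complete proof of (2) is in §3, together with its consequence for the search directions. Like the proof in [6], it counts the rounding errors of the second of the algorithm's two factorizations. In §4, which §3 does not use, we count those of the first as well, assuming a test for linear dependence. Earlier work is discussed in §5.

## 2 Computing the Factors

Write $W=D^{1/2}=\operatorname{diag}(w_1,\dots,w_n)$, and let $\mathbf a_1,\dots,\mathbf a_n$ be the columns of $A$. Only the first two steps of the COD algorithm concern us.

**Algorithm: COD, factorization steps**

*Step 1:* Using column pivoting, factor $AW=QRP$. Here $Q$ is orthogonal, $R$ is $m\times n$ upper trapezoidal, and $P$ is a permutation.

*Step 2:* Without pivoting, factor $R^T=ZU$. Here $Z$ is $n\times m$ with orthonormal columns, and $U$ is upper triangular.

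The factors $Z$ and $U$ are called $Z_1$ and $U_1$ in [6]. We number the variables in pivot order, so that $P=I$. Hats mark computed quantities. As in [6], the free signs in Step 2 are fixed so that $u_{ii}\hat u_{ii}\ge0$.

The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the 2-norm and the Frobenius norm. For a matrix $M$ with $m$ rows, $M_{[i]}$ denotes the submatrix formed by rows $i,\dots,m$. Our bounds depend on $A$ through

$$\kappa_A=\|A\|\cdot\max\{\|B^{-1}\| : B\text{ is a nonsingular } m\times m\text{ submatrix of }A\}.$$

This is a maximum over a finite set, and $\kappa_A\ge1$. The parameter used in [6, 7] is $\chi_A=\sup_D\|(ADA^T)^{-1}AD\|$, studied by Stewart [9] and Todd [11]. Letting the weights outside $B$ tend to zero gives the familiar inequality $\|B^{-1}\|\le\chi_A$, so $\kappa_A\le\chi_A\|A\|$.

We assume standard floating-point arithmetic without underflow or overflow, with $mn\epsilon$ below a small absolute constant. We quote one result, the standard backward error analysis that [6] also uses.

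**Householder QR** [5, §19.3]. *There is a number $\gamma=c\epsilon$, with $c$ a low-degree polynomial in the dimensions, having the following properties. After any number of reflections in the Householder factorization of $M$, the computed matrix equals $\tilde Q^T(M+\delta M)$. Here $\tilde Q$ is exactly orthogonal, and each column of $\delta M$ has norm at most $\gamma$ times that of the same column of $M$. The explicitly computed orthogonal factor is within $\gamma$, in norm, of the corresponding columns of the final $\tilde Q$.*

For Step 2, this supplies a matrix $\tilde Z$ with orthonormal columns and a matrix $E$ such that

$$(R+E)^T=\tilde Z\hat U,\qquad \|\tilde Z-\hat Z\|\le\gamma,\qquad \|E_{[i]}\|_F\le\gamma\|R_{[i]}\|_F\quad(1\le i\le m). \tag{3}$$

## 3 Computing $\Delta\mathbf s$ and $\Delta\mathbf x$

Multiplying the last equation of (1) by $(XS)^{-1/2}$ gives

$$W\Delta\mathbf s+W^{-1}\Delta\mathbf x=\mathbf h,\qquad\text{where}\quad \mathbf h=W(\bar\mu X^{-1}\mathbf e-\mathbf s).$$

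By the other two equations, the first summand lies in the range of $WA^T=ZUQ^T$ and the second is orthogonal to that range. This yields Hough's formulas

$$W\Delta\mathbf s=ZZ^T\mathbf h,\qquad W^{-1}\Delta\mathbf x=\mathbf h-ZZ^T\mathbf h. \tag{4}$$

The accuracy of the directions is therefore governed by that of $Z$. We begin with the two observations from the introduction.

**Lemma 1** *Let $Z$ and $\tilde Z$ be any matrices with orthonormal columns such that $Z+F=\tilde ZT$, where $T$ is square and upper triangular with nonnegative diagonal. Then $\|Z-\tilde Z\|\le4\|F\|_F$.*

**Proof:** Since $\|Z-\tilde Z\|\le 2$, we may assume $\|F\|_F\le1/2$. Then $\|T\mathbf v\|=\|(Z+F)\mathbf v\|\ge\|\mathbf v\|/2$ for all $\mathbf v$, so $T$ is invertible and $\|T^{-1}\|\le2$. Substituting first for $Z$ and then for $\tilde Z$ gives

$$T-\tilde Z^TF=\tilde Z^TZ=T^{-T}+T^{-T}F^TZ,$$

and hence $\|T-T^{-T}\|_F\le3\|F\|_F$. Because $T^{-T}$ is lower triangular and $|t-1|\le|t-1/t|$ for $t>0$, no entry of $T-I$ is larger in magnitude than the same entry of $T-T^{-T}$. Thus $\tilde Z-Z=F-\tilde Z(T-I)$ has norm at most $4\|F\|_F$. $\square$

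**Lemma 2** *Let $AW=QR$ and $R^T=ZU$ be QR factorizations, and suppose that $B=[\mathbf a_1,\dots,\mathbf a_m]$ is nonsingular. If $E\in\mathbb R^{m\times n}$ satisfies $\|E_{[i]}\|_F\le\eta w_i$ for $1\le i\le m$, then $\|E^TU^{-1}\|_F\le\eta\|B^{-1}\|_F$.*

**Proof:** Let $R_1$ and $W_1$ be the leading $m\times m$ blocks of $R$ and $W$, and let $\beta_i$ be the norm of row $i$ of $B^{-1}$. Row $i$ of the upper triangular matrix $R_1^{-1}=W_1^{-1}B^{-1}Q$ has norm $\beta_i/w_i$, and in the product $R_1^{-1}E$ it meets only $E_{[i]}$. So row $i$ of that product has norm at most $\eta\beta_i$, and $\|R_1^{-1}E\|_F\le\eta\|B^{-1}\|_F$. Finally, $U^{-T}E=(U^{-T}R_1)(R_1^{-1}E)$, and $U^{-T}R_1$ has norm at most 1 because it is a submatrix of $U^{-T}R=Z^T$. $\square$

**Theorem 1** *Let $A$ have rank $m$, let $D$ be any positive diagonal matrix, and let $R$ be the factor defined by Step 1. If $\hat Z$ is computed by Householder QR of $R^T$, then*

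$$\|Z-\hat Z\|\le5\sqrt{mn}\;\kappa_A\,\gamma .$$

**Proof:** Pivoting makes $B$ nonsingular, and it bounds the norm of every column of $R_{[i]}$ by $|r_{ii}|\le w_i\|\mathbf a_i\|\le w_i\|A\|$. The matrix $E$ in (3) therefore satisfies the hypothesis of Lemma 2 with $\eta=\gamma\sqrt n\,\|A\|$. By (3), $Z+E^TU^{-1}=\tilde Z(\hat UU^{-1})$, so the two lemmas give

$$\|Z-\hat Z\|\le\gamma+4\|E^TU^{-1}\|_F\le\gamma+4\gamma\sqrt n\,\|A\|\,\|B^{-1}\|_F\le5\sqrt{mn}\;\kappa_A\,\gamma.\qquad\square$$

This is (2) with $k=5c$ and $f(A)=\sqrt{mn}\,\kappa_A\le\sqrt{mn}\,\chi_A\|A\|$. There is no $O(\epsilon^2)$ term whose dependence on $D$ would need checking.

Entrywise bounds for the directions now follow by the argument in [6]. We include it with the assumption of approximate centrality made explicit.

**Corollary 1** *Suppose that $\mu>0$, $0<\theta\le1$, $0\le\bar\mu\le\mu$, and $\theta\mu\le x_is_i\le\mu/\theta$ for all $i$. Let (4) be evaluated in floating point with a matrix $\hat Z$ satisfying $\|Z-\hat Z\|\le\delta\le1$. Then for all $i$,*

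$$\max\left\{\frac{|\Delta s_i-\Delta\hat s_i|}{s_i},\ \frac{|\Delta x_i-\Delta\hat x_i|}{x_i}\right\}\le\frac{3\sqrt n\,\delta+c'\epsilon}{\theta},$$

*where $c'$ depends only on $m$ and $n$.*

**Proof:** Put $\nu=\sqrt{\mu/\theta}$. Each $h_i=\bar\mu/\sqrt{x_is_i}-\sqrt{x_is_i}$ is a difference of two numbers in $[0,\nu]$. Hence $\|\mathbf h\|\le\sqrt n\,\nu$, and $h_i$ is computed with error at most a constant times $\epsilon\nu$.

Since $\|\hat Z\|\le2$, we have $\|ZZ^T-\hat Z\hat Z^T\|\le3\delta$. So replacing $Z$ by $\hat Z$ changes the vectors in (4) by at most $3\sqrt n\,\delta\nu$. Rounding in $\mathbf h$, in the two matrix-vector products, in the subtraction, and in the unscaling contributes at most $c'\epsilon\nu$ more to each scaled entry. Now divide by $w_is_i=x_i/w_i=\sqrt{x_is_i}\ge\theta\nu$. $\square$

## 4 Rounding Errors in Step 1

So far, as in the proof in [6], $R$ has been exact. Backward stability of Step 1 is not enough to remove this assumption. For example, take

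$$A=\begin{pmatrix}1&1&0\\0&0&1\end{pmatrix},\qquad W=\operatorname{diag}(2,1,t).$$

The range of $Z$ is the row space of $AW$, which contains $(0,0,1)$. If the $(2,2)$ entry of $A$ is changed to $\epsilon$, then as $t\to0$ the row space tends to the plane orthogonal to $(0,0,1)$.

The remedy, due to Hough and Vavasis [7], is to test for linear dependence during Step 1. We analyze the following version. At stage $i$ of the Householder factorization, the *active part* of a column consists of its entries in rows $i,\dots,m$. Before the pivot is chosen, the active part of each remaining column $j$ is set to zero if its norm is at most $\tau w_j\|\mathbf a_j\|$.

To allow for rounding in the norms, we assume only that the comparisons are correct to within a factor of 2:

- An active part of norm at most $\tau w_j\|\mathbf a_j\|/2$ is zeroed.
- An active part of norm greater than $2\tau w_j\|\mathbf a_j\|$ is kept.
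- The active norm of the pivot is at least half the largest one.

We also enlarge $c$ so that $\gamma$ covers the rounding in forming $AW$.

**Theorem 2** *Let both steps be performed in floating point by Householder QR, with the above test in Step 1 and a tolerance satisfying*

$$4\sqrt m\,\kappa_A\gamma\le\tau\le1/(8\kappa_A).$$

*Let $Z$ be the exact factor for the computed pivot order, with the diagonal signs of $R$ and $U$ matching the computed ones. Then, for every positive diagonal $D$,*

$$\|Z-\hat Z\|\le125\,m\sqrt n\;\kappa_A^3\,\gamma .$$

The condition on $\tau$ does not involve $D$. For a given $A$, the choice $\tau=\sqrt\epsilon$ satisfies it whenever $\epsilon$ is small enough.

**Proof:** Moving a scalar from $A$ to $W$, we may assume $\|A\|=1$. Write $\kappa=\kappa_A$ and $\rho=\sqrt m\,\kappa\gamma$, so that $\gamma\le\rho\le1/32$. Let $V_i=\operatorname{span}(\mathbf a_1,\dots,\mathbf a_{i-1})$.

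Any independent set of columns of $A$ extends to a basis, so its smallest singular value is at least $1/\kappa$. If each column is perturbed by at most $\gamma$, that singular value remains at least $(1-\rho)/\kappa\ge1/(2\kappa)$.

We first show by induction that the pivots are independent and that, after the test at stage $i$, the active part of column $j$ vanishes exactly when $\mathbf a_j\in V_i$. Columns zeroed earlier lie in $V_i$, and their active parts stay zero. For any other remaining column, the backward error result shows that the active norm before the test is $w_j\ell_j$, where

$$\ell_j=\operatorname{dist}\bigl(\tilde{\mathbf a}_j,\ \operatorname{span}(\tilde{\mathbf a}_1,\dots,\tilde{\mathbf a}_{i-1})\bigr),\qquad\|\tilde{\mathbf a}_k-\mathbf a_k\|\le\gamma\|\mathbf a_k\|.$$

If $\mathbf a_j\notin V_i$, then $\ell_j\ge1/(2\kappa)>2\tau$, and the active part is kept. If $\mathbf a_j=\sum_{k<i}v_k\mathbf a_k$, then $\|\mathbf v\|\le\kappa\|\mathbf a_j\|$, so

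$$\ell_j\le\Bigl\|\tilde{\mathbf a}_j-\sum_{k<i}v_k\tilde{\mathbf a}_k\Bigr\|\le(\gamma+\rho)\|\mathbf a_j\|\le\tau\|\mathbf a_j\|/2,$$

and the active part is zeroed. Since $A$ has rank $m$, some column lies outside $V_i$. The next pivot is therefore such a column, which completes the induction.

For $\mathbf a_j\notin V_i$, the pivot rule also gives $w_j/(2\kappa)\le2(1+\gamma)w_i$. Hence

$$w_j\le5\kappa w_i\qquad\text{whenever }\mathbf a_j\notin V_i. \tag{5}$$

Next we compare $\hat R$ with $R$. The same reflections, applied without the test, would have produced a matrix $\tilde Q^T\tilde AW$, where each column of $\tilde A-A$ has norm at most $\gamma$. By the induction, $\hat R$ is this matrix with the entries $(i,j)$ for which $\mathbf a_j\in V_i$ set to zero. Those entries are zero in $R=Q^TAW$ as well.

The test does not alter the pivot columns. So, with $\tilde B$ denoting the first $m$ columns of $\tilde A$,

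$$Q+(\tilde B-B)B^{-1}Q=\tilde Q\,(\hat R_1R_1^{-1}).$$

Lemma 1 gives $\|Q-\tilde Q\|\le4\rho$. Consequently, column $j$ of $\hat R-R$ has norm at most $(4\rho+\gamma)w_j\le5\rho w_j$. Column $j$ of $\hat R$ has norm at most $(1+\gamma)w_j$. Only the columns covered by (5) are nonzero in rows $i,\dots,m$, so

$$\|(\hat R-R)_{[i]}\|_F\le25\sqrt n\,\rho\kappa w_i,\qquad\|\hat R_{[i]}\|_F\le6\sqrt n\,\kappa w_i.$$

Finally, apply (3) with $\hat R$ in place of $R$ and add the two errors. This gives $(R+E)^T=\tilde Z\hat U$ with $\|E_{[i]}\|_F\le31\sqrt n\,\rho\kappa w_i$. Lemmas 1 and 2 now yield

$$\|Z-\hat Z\|\le\gamma+124\sqrt{mn}\,\rho\kappa^2\le125\,m\sqrt n\,\kappa^3\gamma.\qquad\square$$

## 5 Related Work

The bound (2), the formulas (4), and the passage to entrywise bounds are due to Hough [6]. We also keep the opening move of that proof, which is to multiply the backward error equation by the inverse triangular factor. The algorithm, the dependence test, and the idea of using pivoting to control ratios of weights, as in (5), come from Hough and Vavasis [7]. None of their estimates is assumed here. Wei and Liu [12] likewise use rank decisions with a tolerance to stabilize stiff weighted least-squares problems.

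The shortest other route to (2) that we know of combines two bodies of work. The first is the perturbation theory of the orthogonal QR factor, developed by Stewart [8], Sun [10], Chang, Paige, and Stewart [3], and Chang [1]. Versions suited to badly scaled columns were given by Zha [13] and by Chang and Paige [2]. The statement of Lemma 1 is not new: it follows from [1, Theorem 3.1], which has a better constant. A standard proof of such a bound differentiates the factorization along a path, separates the derivative into skew-symmetric and triangular parts, and integrates. The Cholesky expansion in [6] is a first-order counterpart of that argument. Comparing $T-I$ with $T-T^{-T}$ replaces these steps by one exact identity.

The second is the conditioning of a pivoted triangular factor after its rows are scaled. The classical estimate [5, §8.3] involves $2^{m-1}$, so it does not give a bound polynomial in the dimensions and $\chi_A\|A\|$. Bounds of the latter kind come from [7]. They can also be derived from the comparison between the row-scaled and column-scaled factors found in Drmač and Bujanović [4]. That comparison is the closest relative of Lemma 2, and it uses triangularity in the same spirit. Lemma 2 applies the idea directly to the backward error, so no rescaled factorization is introduced and no condition number of one is estimated.

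## 6 Conclusions

Hough's bound follows from the backward stability of Householder QR and two elementary facts about triangular matrices. In the rounding model of the original proof, the error in $Z$ is at most $5\sqrt{mn}\,\kappa_A\gamma$ for every positive diagonal weight matrix, with no nondegeneracy assumption and no remainder term.

With a dependence test and a suitable tolerance, the same two facts cover rounding in both factorizations, for the computed pivot order. That bound is cubic in $\kappa_A$, and we do not claim that the exponent is best possible.
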